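# Local Q-quadratic convergence of an exterior-point method for degenerate constrained optimization with strongly semismooth gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We modify the exterior-point method (EPM) of Griva and Polyak for constrained problems in $\mathbb R^n$ whose functions need not be twice differentiable. Suppose that the gradients are semismooth of a known order $\beta\in(0,1]$ at a Karush–Kuhn–Tucker pair, and that the primal part of this pair stays isolated under perturbations of order $2+\beta$. We prove that the method then converges locally with Q-order $1+\beta$, hence quadratically when $\beta=1$. Neither a constraint qualification nor strict complementarity is needed, and the multiplier may be critical. A step uses $n$ trial points, or one for twice continuously differentiable data. In general, no deterministic rule with fewer than $n$ trial points has a superlinear one-step estimate that is uniform under rigid motions of the variables.

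**Keywords** Nonlinear rescaling · Augmented Lagrangian · Primal–dual method · Semismoothness · Critical multiplier

## 1 Introduction

The exterior-point method (EPM) of Griva and Polyak [10] replaces each iteration of the nonlinear rescaling–augmented Lagrangian (NRAL) method by a Newton step for a primal–dual system, with the scaling parameter tied to a merit function. Their main result [10, Theorem 2] is the local one-step estimate $\|\hat z-z^*\|\le C\|z-z^*\|^{3/2}$. It rests on four hypotheses: Lipschitz continuous Hessians, linear independence of the active gradients, strict complementarity, and the second-order sufficient condition.

For twice differentiable data much more is known. Polyak [20,21] obtained a quadratic rate under the standard conditions for convex problems and for equality constraints. Second-order sufficiency alone is enough for Wright's method [24] and for stabilized SQP [7]; see [12,25] for recent developments. The LP-Newton and constrained Levenberg–Marquardt methods need only a noncritical multiplier [8], which amounts to a Lipschitz error bound for the Karush–Kuhn–Tucker (KKT) system. Results beyond that bound use quadratically constrained subproblems with quadratic growth and the Mangasarian–Fromovitz condition [1], higher-order regularity [3], or adjustments that steer the dual iterates away from critical multipliers [9].

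Less is known when the Hessians do not exist, as happens with Huber losses or squared positive parts. The analysis of semismooth SQP [15,22] uses linear independence and a second-order condition on all generalized Hessians. The multipliers method has been studied under noncriticality [16], but it solves nonlinear subproblems. Charisopoulos and Davis [4] avoid nonsingularity assumptions by collecting linearizations at several points. They require a Lipschitz error bound and semismoothness along the solution set.

In this paper we modify the EPM so that none of the four hypotheses of [10] is needed. We assume that the gradients are semismooth of a known order $\beta\in(0,1]$ at the primal solution, and we impose an isolation condition on the KKT pair. The condition follows from noncriticality. It also follows, at every multiplier, from a quadratic growth property, so the KKT residual need not give a Lipschitz error bound. Under these assumptions one step satisfies the local estimate
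$$\operatorname{dist}(\hat z,Z^*)\le C\operatorname{dist}(z,Z^*)^{1+\beta},$$
where $Z^*$ consists of the primal solution paired with its multipliers. Apart from an occasional reset of the multipliers, a step takes one singular value decomposition and $n$ linear least-squares solves. One solve suffices for twice continuously differentiable data.

We also prove two converse statements. The isolation condition is necessary if local convergence to the given primal point is to survive higher-order perturbations. The number $n$ cannot be reduced if the one-step estimate is to be uniform under rigid motions.

Several ingredients come from earlier work. Active constraints are identified as in [6], and moving the multipliers inside a face follows the idea of [24]. Detecting the degeneracy of the Jacobian from its singular values appears in [17], and appending equations that express a loss of rank is the deflation technique (see [19]). The accumulation of linearizations, with a dimension count, is the idea of [4], and the residual-based regularization follows [26]. The isolation condition is modeled on Kuo's criterion for sufficiency of jets [18]. The lower bound uses a resisting oracle with smoothing, as in [11].

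Section 2 states the problem and the assumptions. In Sect. 3 we construct a merit function that is equivalent to the distance to $Z^*$ even at critical multipliers. Section 4 sets up the primal–dual system. Section 5 contains the method and the main theorem, and Sect. 6 the converse statements. We end with the limitations of the analysis.

## 2 The problem and basic assumptions

Let $f,c_i,g_j:\mathbb R^n\to\mathbb R$ be differentiable with locally Lipschitz gradients. We consider the problem
$$\min\{f(x):\ c_i(x)\ge0,\ i=1,\dots,p;\ \ g_j(x)=0,\ j=1,\dots,q\}.\tag{$\mathcal P$}$$
Put $m=p+q$, $h=(h_1,\dots,h_m)=(c,g)$ and $h_0=f$. Let $I=\{1,\dots,p\}$ and $E=\{p+1,\dots,m\}$. For $z=(x,y)$ the Lagrangian is $L(z)=f(x)-y^Th(x)$.

The Jacobian $\nabla h$ has rows $\nabla h_i^T$. An index set used as a subscript selects components, and $\mathbb R^m_S$ is the space of vectors that vanish outside $S$. We use the Euclidean norm for vectors and the Frobenius norm for matrices.

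Let $\phi_i(z)=\min\{y_i,h_i(x)\}$ for $i\in I$ and $\phi_i(z)=h_i(x)$ for $i\in E$. The KKT pairs are the zeros of the residual
$$\mu(z)=\|\nabla_xL(z)\|+\|\phi(z)\|.\tag{1}$$
We fix a KKT pair $z^*=(x^*,y^*)$ and write
$$Y^*=\{y:\mu(x^*,y)=0\},\qquad Z^*=\{x^*\}\times Y^*,\qquad d(z)=\operatorname{dist}(z,Z^*),$$
$$J^*=\{i\in I\cup E:h_i(x^*)=0\},\qquad A(x)=\nabla h_{J^*}(x),\qquad A_*=A(x^*).$$
We abbreviate $\varepsilon=\|x-x^*\|$, and $\varepsilon_s=\|x^s-x^*\|$ for sequences. The letter $C$ denotes positive constants that may change from line to line. These constants, those in $O(\cdot)$, and the neighborhoods meant by "near" depend only on the problem, $z^*$ and $\beta$.

Let $\partial^2h_i(x)$ be Clarke's generalized Jacobian of $\nabla h_i$ at $x$. Fix $\beta\in(0,1]$. The first assumption is semismoothness of order $\beta$ in the sense of [23], at the single point $x^*$.

**(A1)** For $i=0,\dots,m$, the map $\nabla h_i$ has a directional derivative $h_i''(\xi)$ at $x^*$ in every direction $\xi$, and for small $\xi$
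$$\|V\xi-h_i''(\xi)\|\le C\|\xi\|^{1+\beta}\qquad\text{for all }V\in\partial^2h_i(x^*+\xi).\tag{2}$$

The case $\beta=1$ is called strong semismoothness. It covers functions with Lipschitz Hessians and the squares of their positive parts. Semialgebraic locally Lipschitz gradients are semismooth of some positive order [2].

The maps $h_i''$ are Lipschitz and positively homogeneous, but need not be linear. For $\xi=x-x^*$ and $V\in\partial^2h_i(x)$ we have
$$\nabla h_i(x)-\nabla h_i(x^*)=h_i''(\xi)+O(\varepsilon^{1+\beta})=V\xi+O(\varepsilon^{1+\beta}),\tag{3}$$
$$h_i(x)=h_i(x^*)+\nabla h_i(x^*)^T\xi+\tfrac12\xi^Th_i''(\xi)+O(\varepsilon^{2+\beta}).\tag{4}$$
Indeed, let $0<s<1$. By the mean value theorem [5, Proposition 2.6.5], the quotient $(\nabla h_i(x)-\nabla h_i(x^*+s\xi))/(1-s)$ is a convex combination of vectors $W\xi$ with $W\in\partial^2h_i(x^*+t\xi)$, $s\le t\le1$. By (2), each of them is within $C\varepsilon^{1+\beta}$ of $h_i''(\xi)$. Letting $s\to0$ gives (3), and integration gives (4).

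With $L''(\xi)=h_0''(\xi)-\sum_{i=1}^m y_i^*h_i''(\xi)$, formula (3) yields
$$\nabla_xL(z)=L''(x-x^*)-\nabla h(x^*)^T(y-y^*)+O\big(\varepsilon^{1+\beta}+\varepsilon\|y-y^*\|\big).\tag{5}$$

The second assumption is the isolation condition.

**(A2)** As $z\to z^*$ with $x\ne x^*$,
$$\frac{\|\nabla_xL(z)\|}{\|x-x^*\|^{1+\beta}}+\frac{\|\phi(z)\|}{\|x-x^*\|^{2+\beta}}\to\infty.\tag{6}$$

Theorem 2 will explain its name. To compare it with familiar conditions, we introduce the polyhedral cones
$$Y_+=\{y\in\mathbb R^m_{J^*}:y_I\ge0\},\qquad K=\{\eta\in\mathbb R^m_{J^*}:\eta_i\ge0\text{ if }i\in I,\ y_i^*=0\}.\tag{7}$$
Then $Y_+-y^*\subseteq K$ and $Y^*=\{y\in Y_+:\nabla_xL(x^*,y)=0\}$. Hoffman's lemma [13] bounds the distance to a nonempty polyhedron by a multiple of the violation of its defining relations. Hence
$$\operatorname{dist}(y,Y^*)\le C\|\nabla_xL(x^*,y)\|,\qquad y\in Y_+.\tag{8}$$

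Given $z$, define $y^+$ by $y^+_I=y_I-\phi_I(z)$ and $y_E^+=y_E$. Then $\|y^+-y\|\le\|\phi(z)\|$. Near $z^*$ we have $\phi_i(z)=y_i$ for $i\notin J^*$, and so $y^+\in Y_+$.

Suppose that (A2) fails. Take a sequence on which the expression in (6) is bounded, put $b^s=\phi(z^s)$, and replace $y^s$ by $(y^s)^+$. We obtain $(x^s,y^s)\to z^*$ with $\varepsilon_s>0$, $y^s\in Y_+$ and
$$\begin{gathered}\nabla_xL(x^s,y^s)=O(\varepsilon_s^{1+\beta}),\qquad b^s=O(\varepsilon_s^{2+\beta}),\\ h(x^s)\ge b^s,\qquad h_i(x^s)=b_i^s\ \text{ if } i\in E\text{ or }y_i^s\ne0.\end{gathered}\tag{9}$$

The multiplier $y^*$ is *critical* (see [14]) if there are $\xi\ne0$ and $\eta\in K$ such that $L''(\xi)=\nabla h(x^*)^T\eta$, $A_*\xi\ge0$, and $\nabla h_i(x^*)^T\xi=0$ whenever $i\in E$, $y_i^*\ne0$ or $\eta_i\ne0$. These relations imply $\xi^TL''(\xi)=0$. Thus second-order sufficiency, and in particular the hypotheses of [10], exclude criticality.

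**Lemma 1** *Let (A1) hold. Then (A2) holds if $y^*$ is noncritical. It holds for every $y^*\in Y^*$ if, for some $\kappa>0$ and all $x$ near $x^*$,*
$$\max\Big\{f(x)-f(x^*),\ \max_i\,(-c_i(x)),\ \max_j|g_j(x)|\Big\}\ge\kappa\|x-x^*\|^2.\tag{10}$$

*Proof* Suppose that (A2) fails and take the sequence (9). We may assume that $(x^s-x^*)/\varepsilon_s\to\xi$ and that $S=E\cup\{i:y_i^s\ne0\}$ does not depend on $s$. Then $S\subseteq J^*$, $y^*\in\mathbb R^m_S$, $A_*\xi\ge0$ and $\nabla h_S(x^*)\xi=0$.

By (5), $\nabla h(x^*)^T(y^s-y^*)/\varepsilon_s\to L''(\xi)$. A linear image of the polyhedral cone $K\cap\mathbb R^m_S$ is closed, so $L''(\xi)=\nabla h(x^*)^T\eta$ for some $\eta$ in this cone. Thus $y^*$ is critical and $\xi^TL''(\xi)=0$. Now (4) and (9) give
$$f(x^s)-f(x^*)=L(x^s,y^*)-L(z^*)+(y^*)^Tb^s=o(\varepsilon_s^2).$$
The constraint violation at $x^s$ is also $o(\varepsilon_s^2)$, so (10) fails. □

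**Example 1** Consider $\min\{x^2:\ x|x|=0\}$. Here (A1) holds with $\beta=1$, (10) holds, and $Y^*=\mathbb R$. The multiplier $y^*=1$ is critical. For $x>0$ we have $\mu(x,1)=x^2$ and $d(x,1)=x$, so there is no Lipschitz error bound. At such a point the Newton system of [10] reads
$$-2x\,\Delta y=0,\qquad 2kx\,\Delta x+\Delta y=-kx^2.$$
It leads to $(x/2,1)$ for every $k>0$. The original EPM is therefore only linearly convergent here, and it has to be modified.

## 3 Error bound and merit function

Let $P_*$ and $Q_*$ be the orthogonal projectors onto $\ker A_*^T$ and $\ker A_*$. The matrix $P_*A(x)Q_*$ vanishes at $x^*$, and it supplies the information missing from the KKT residual. Put
$$e(z)=\|\nabla_xL(z)\|+\|h_{J^*}(x)\|+\|P_*A(x)Q_*\|.\tag{11}$$

**Lemma 2** *If (A1) and (A2) hold, then $d(z)\le Ce(z)$ for all $z$ near $z^*$ with $y\in Y_+$.*

*Proof* By (8), $d(z)\le C(\varepsilon+\|\nabla_xL(z)\|)$, so it suffices to prove $\varepsilon\le Ce(z)$. If this is false, there are $z^s\to z^*$ with $y^s\in Y_+$, $\varepsilon_s>0$, $e(z^s)=o(\varepsilon_s)$ and $(x^s-x^*)/\varepsilon_s\to\xi$.

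Let $A'(\xi)$ be the matrix with rows $h_i''(\xi)^T$, $i\in J^*$. Divide each term of (11) by $\varepsilon_s$ and pass to the limit. By (3)–(5) and the closedness of $\nabla h(x^*)^TK$,
$$A_*\xi=0,\qquad P_*A'(\xi)Q_*=0,\qquad L''(\xi)=\nabla h(x^*)^T\eta\quad\text{for some }\eta\in K.$$
Since $Q_*\xi=\xi$, we have $P_*A'(\xi)\xi=0$. Hence $A'(\xi)\xi$ lies in the range of $A_*$, and there is $\zeta$ with $A_*\zeta+\frac12A'(\xi)\xi=0$.

For small $t>0$ define $z(t)$ by
$$x(t)=x^*+t\xi+t^2\zeta,\qquad y(t)=y^*+t\eta\in Y_+.$$
By (4) and (5), $h_{J^*}(x(t))=O(t^{2+\beta})$ and $\nabla_xL(z(t))=O(t^{1+\beta})$. Because $y(t)\in Y_+$, we also have $\|\phi(z(t))\|\le\|h_{J^*}(x(t))\|$. As $\|x(t)-x^*\|/t\to1$, this contradicts (6). □

The function $e$ involves unknown objects, which we now estimate. For $z$ with $\mu(z)>0$ put
$$\theta=\mu(z)^{1/3},\qquad J=E\cup\{i\in I:h_i(x)\le\theta\}.$$
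Take the left and right singular vectors of $\nabla h_J(x)$ whose singular values exceed $\theta$. Let $P$ and $Q$ be the orthogonal projectors onto the orthogonal complements of their respective spans. The merit function is
$$\nu=\nu(z)=\mu(z)+\|h_J(x)\|+\|P\nabla h_J(x)Q\|.\tag{12}$$

**Lemma 3** *Let (A1) and (A2) hold, and let $z$ be near $z^*$ with $\mu(z)>0$.*

(1) *We have $J=J^*$ and*
$$\|P-P_*\|+\|Q-Q_*\|\le C\varepsilon,\qquad\|PA_*Q\|\le C\varepsilon^2.\tag{13}$$
*Moreover, for all $u$ near $x^*$,*
$$\|PA(u)Q-P_*A(u)Q_*\|\le C\varepsilon\,(\varepsilon+\|u-x^*\|).\tag{14}$$

(2) *There are constants $L_1,L_2>0$ such that*
$$L_1d(z)\le\nu(z)\le L_2d(z).\tag{15}$$

*Proof* For $\varepsilon\le1$ the expression in (6) is at most $\mu(z)/\varepsilon^3$. Thus $\theta\to0$ and $\varepsilon=o(\theta)$ as $z\to z^*$, which gives $J=J^*$.

The singular values of $A(x)$ differ from those of $A_*$ by $O(\varepsilon)$. Exactly $\operatorname{rank}A_*$ of them exceed $\theta$, and the others are $O(\varepsilon)$. Therefore $P$ and $Q$ have the same ranks as $P_*$ and $Q_*$, and $\|PA_*\|+\|A_*Q\|\le C\varepsilon$. With the pseudoinverse $A_*^\dagger$ we get
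$$P-PP_*=(PA_*)A_*^\dagger=O(\varepsilon),\qquad PA_*Q=(PA_*)A_*^\dagger(A_*Q)=O(\varepsilon^2).$$
Equality of the ranks gives $\|P-P_*\|^2=2\operatorname{tr}(P-PP_*)=2\|P-PP_*\|^2$. The same argument applies to $Q$, so (13) holds. Writing $A(u)=A_*+(A(u)-A_*)$ and using $P_*A_*Q_*=0$, we obtain (14).

The residual $\mu$ is Lipschitz near $z^*$ and vanishes on $Z^*$, and the other two terms of (12) are $O(\varepsilon)$. This proves the right inequality in (15). By Lemma 2 and (14),
$$d(z)\le d(x,y^+)+\mu(z)\le Ce(x,y^+)+\mu(z)\le C(\nu+\varepsilon^2).$$
Since $\varepsilon\le d(z)$, the last term can be absorbed into the left side. □

## 4 Constraint transformations and the primal–dual system

Without strict complementarity the small and large multipliers need not be separated, so we look for a gap between them. Let $0<\nu<1$. The $p+1$ intervals $(\nu^{1/l},\nu^{1/(l+1)}]$, $l=1,\dots,p+1$, are disjoint. Let $(\tau,\tau']$ be the first one that contains no $y_i$ with $i\in I$, and put
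$$B=E\cup\{i\in I\cap J:y_i>\tau\},\qquad\delta=\max_{i\in I\setminus B}|y_i|,\tag{16}$$
where an empty maximum is zero.

If $\delta\le\nu$, let $w$ be $y$ with its components outside $B$ set to zero. If $\delta>\nu$, we *reset* the multipliers by solving the linear least-squares problem
$$w=\operatorname{argmin}\big\{\nu^{-2}\|\nabla_xL(x,y')\|^2+\delta^{-2}\|y'-y\|^2:\ y'\in\mathbb R^m_B\big\}.\tag{17}$$

**Lemma 4** *Let (A1) and (A2) hold, and let $z$ be near $z^*$ with $\mu(z)>0$.*

(1) *We have $\|w-y\|\le C(\nu+\delta)\le C\nu^{1/(p+1)}$.*

(2) *For any fixed $M$, if $z$ is close enough to $z^*$, then every $y'\in\mathbb R^m_B$ with $\|y'-w\|\le M\nu$ belongs to $Y_+$.*

(3) *There is $\bar w\in Y^*\cap\mathbb R^m_B$ with $\|w-\bar w\|\le C\nu$.*

*Proof* We have $\nu\le\tau\le\nu^{1/(p+1)}$ and $\tau/\tau'\le\nu^{1/((p+1)(p+2))}\to0$. If $i\notin J^*$, then $|y_i|=|\phi_i(z)|\le\nu$. If $i\in J^*\setminus B$, then $-\nu\le\phi_i(z)\le y_i\le\tau$. Hence $\delta\le\tau$.

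Since $\tau\to0$, the set $B$ contains the support of $y^*$. The affine set
$$Y_B=\{y'\in\mathbb R^m_B:\nabla_xL(x^*,y')=0\}$$
is therefore nonempty, and $\operatorname{dist}(y',Y_B)\le C\|\nabla_xL(x^*,y')\|$ on $\mathbb R^m_B$. The constant is uniform because there are finitely many sets $B$.

Apply this bound to the truncation of $y$, using $\varepsilon\le C\nu$. We find $\tilde y\in Y_B$ with $\|\tilde y-y\|\le C(\nu+\delta)$. If $\delta>\nu$, the objective in (17) is at most $C$ at $\tilde y$, and hence at $w$. In both cases, therefore,
$$\|w-y\|\le C(\nu+\delta),\qquad\|\nabla_xL(x^*,w)\|\le C\nu.$$
The first bound proves statement (1).

In statement (2) we have $\|y'-y\|\le(C+M)\tau<\tau'$, whereas $y_i>\tau'$ for $i\in B\cap I$. Thus $y'\in Y_+$.

Finally, let $\bar w$ be the projection of $w$ onto $Y_B$. Then $\|w-\bar w\|\le C\nu$, and statement (2) gives $\bar w\in Y_+\cap Y_B\subseteq Y^*$. □

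The NRAL method transforms the inequalities by a concave function $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)<0$. Starting from the multipliers $w$, it solves $\nabla_xL(x',y')=0$ together with
$$y_i'=w_i\psi'(k_ih_i(x'))\quad(i\in I),\qquad y_i'=w_i-kh_i(x')\quad(i\in E).$$
In [10] all $k_i$ equal $k$. For $i\in B\cap I$ we take $k_i=k/(|\psi''(0)|w_i)$, as in the dynamic scaling of [20], and replace $\psi'$ by its tangent at zero. The update becomes $y_i'=w_i-kh_i(x')$, whatever $\psi$ is. Outside $B$ the multipliers stay zero.

To these equations we append $h_i(x')=0$ for $i\in J\setminus B$, and $P\nabla h_J(x')Q=0$. The residual of the resulting overdetermined system is
$$\Phi(x',y')=\begin{pmatrix}\nabla_xL(x',y')\\ h_J(x')+k^{-1}(y'-w)_J\\ P\nabla h_J(x')Q\end{pmatrix},\qquad(x',y')\in\mathbb R^n\times\mathbb R^m_B,\tag{18}$$
where the last block is read as a vector. The objects $J,B,P,Q,w,k$ remain fixed during a step.

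To linearize $\Phi$ at a primal point $u^j$, choose any $V_i\in\partial^2h_i(u^j)$, $i=0,\dots,m$. Put
$$H_j=V_0-\sum_{i=1}^mw_iV_i,\qquad R_j\xi=P\,\big[(V_i\xi)^T\big]_{i\in J}\,Q,$$
where the bracket denotes the matrix with the indicated rows. The linearization is the affine map
$$\ell_j(x',y')=\Phi(u^j,y')+\begin{pmatrix}H_j\\ \nabla h_J(u^j)\\ R_j\end{pmatrix}(x'-u^j).\tag{19}$$

## 5 Exterior-point method

Under our assumptions a single linearization may not determine the solution, so the method accumulates $T$ of them. If $\mu(z)=0$, we put $\hat z=z$. Otherwise a step from $z=(x,y)$ proceeds as follows.

1. Compute $J,P,Q,\nu$ as in Sect. 3 and $B,w$ as in Sect. 4. Set $u^0=x$ and
$$k=\nu^{-\beta}.\tag{20}$$

2. For $j=1,\dots,T$ find the trial point
$$(u^j,w^j)=\operatorname{argmin}\Big\{\sum_{r=0}^{j-1}\|\ell_r(x',y')\|^2+k^{-2}\|x'-x\|^2:\ x'\in\mathbb R^n,\ y'\in\mathbb R^m_B\Big\}.\tag{21}$$

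3. Take a trial point with the smallest residual:
$$\hat z=(u^{j_0},w^{j_0}),\qquad j_0\in\operatorname*{Argmin}_{1\le j\le T}\|\Phi(u^j,w^j)\|.\tag{22}$$

The quadratic part of (21) dominates $k^{-2}\|\Delta x\|^2+\|\nabla h_J(x)\Delta x+k^{-1}\Delta y_J\|^2$, which is positive definite because $B\subseteq J$. Each trial point is therefore the unique solution of a linear system in $n+|B|$ unknowns. For $\beta=1/2$, the rule (20) has the exponent used in [10].

Below $1\le T\le n$, and all estimates are uniform in the choice of generalized Hessians. With $\bar w$ from Lemma 4, put $\xi^j=u^j-x^*$ and $\eta^j=w^j-\bar w$.

**Lemma 5** *Let (A1) and (A2) hold, and let $z$ be near $z^*$ with $\mu(z)>0$. Then for $0\le r<j\le T$,*
$$\|\xi^j\|+\|\eta^j\|\le C\nu,\tag{23}$$
$$\|H_r\xi^j-\nabla h(x^*)^T\eta^j\|+\|A_*\xi^j\|+\|R_r\xi^j\|\le C\nu^{1+\beta}.\tag{24}$$

*Proof* By (15), $\|\xi^0\|\le C\nu$. We use induction on $j$ and assume that $\|\xi^r\|\le C\nu$ for $r<j$. The three blocks of $\ell_r(x^*,\bar w)$ are
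$$\nabla_xL(u^r,\bar w)-H_r\xi^r,\qquad h_{J^*}(u^r)-A(u^r)\xi^r+\nu^\beta(\bar w-w)_{J^*},\qquad PA(u^r)Q-R_r\xi^r.$$
The first is $O(\nu^{1+\beta})$ by (3), because $\nabla_xL(x^*,\bar w)=0$ and $\|w-\bar w\|\le C\nu$. The second is $O(\nu^2+\nu^{1+\beta})$. By (3) the third equals $PA_*Q+O(\nu^{1+\beta})$, which is $O(\nu^{1+\beta})$ by (13). Also $k^{-1}\|x^*-x\|\le C\nu^{1+\beta}$.

The minimum in (21) is therefore at most $C\nu^{2+2\beta}$. Its last term gives $\|u^j-x\|\le C\nu$, so $\|\xi^j\|\le C\nu$. Subtracting $\ell_r(x^*,\bar w)$ from $\ell_r(u^j,w^j)$ and using $(A(u^r)-A_*)\xi^j=O(\nu^2)$, we get
$$\|H_r\xi^j-\nabla h(u^r)^T\eta^j\|+\|A_*\xi^j+\nu^\beta\eta^j_{J^*}\|+\|R_r\xi^j\|\le C\nu^{1+\beta}.\tag{25}$$

Let $D=\nabla h_B(x^*)$. Split $\eta^j_B=\eta'+\eta''$ with $\eta'\in\ker D^T$ and $\eta''$ in the range of $D$. Projecting the rows $B$ of the second term of (25) onto $\ker D^T$ gives $\|\eta'\|\le C\nu$. The first term gives
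$$\|\eta''\|\le C\|D^T\eta^j_B\|\le C\nu+C\nu\|\eta^j\|.$$
For small $\nu$ it follows that $\|\eta^j\|\le C\nu$. This proves (23), and (24) then follows from (25). □

We can now prove the main theorem.

**Theorem 1** *Let (A1) and (A2) hold at a KKT pair $z^*$, and let $T=n$. If $f,c_i,g_j$ are twice continuously differentiable near $x^*$, one may instead take $T=1$. Then the method (20)–(22) has the following properties.*

(1) *There are $\varepsilon_0>0$ and $C>0$ such that one step from any $z$ with $\|z-z^*\|\le\varepsilon_0$ gives*
$$\operatorname{dist}(\hat z,Z^*)\le C\operatorname{dist}(z,Z^*)^{1+\beta}.\tag{26}$$

(2) *From any $z^0$ close enough to $z^*$, the iterates $z^s$ converge to a pair $z^\infty\in Z^*$, and*
$$\|z^{s+1}-z^\infty\|\le C\|z^s-z^\infty\|^{1+\beta}$$
*for all large $s$. The reset (17) occurs at most $p$ times in the whole run.*

*In particular, the convergence is Q-quadratic when $\beta=1$.*

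*Proof* If $\mu(z)=0$ and $z$ is near $z^*$, then $z\in Z^*$ by (A2), and (26) is trivial. Let $\mu(z)>0$.

We first reduce (26) to a primal estimate. By (23) and Lemma 4, each $w^j$ lies in $Y_+$ and is near $y^*$, and $k^{-1}\|w^j-w\|\le C\nu^{1+\beta}$. Lemma 2 and (14) give
$$d(u^j,w^j)\le C\big(\|\Phi(u^j,w^j)\|+\nu^{1+\beta}\big).\tag{27}$$
On the other hand, $\nabla_xL(u^j,w^j)=-\nabla h(x^*)^T\eta^j+O(\|\xi^j\|)$. Using (24) with $r=0$ for this block of $\Phi$, and (13) for the last block, we obtain
$$\|\Phi(u^j,w^j)\|\le C\big(\|\xi^j\|+\nu^{1+\beta}\big).\tag{28}$$
In view of (15), (22), (27) and (28), it is enough to show that
$$\min_{1\le j\le T}\|\xi^j\|\le C\nu^{1+\beta}.\tag{29}$$

Next we eliminate the multipliers. Let $\Pi$ be the orthogonal projector onto $\ker\nabla h_B(x^*)$. Define the uniformly bounded linear maps
$$M_j\xi=(\Pi H_j\xi,\ A_*\xi,\ R_j\xi),\qquad j=0,\dots,T,$$
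choosing generalized Hessians also at $u^T$. Since $\Pi\nabla h(x^*)^T\eta^j=0$, estimate (24) gives
$$\|M_r\xi^j\|\le C\nu^{1+\beta},\qquad0\le r<j\le T.\tag{30}$$

We claim that each map detects the error at its own point:
$$\|\xi^j\|\le C\|M_j\xi^j\|,\qquad0\le j\le T.\tag{31}$$
To see this, choose $\eta\in\mathbb R^m_B$ with $\nabla h(x^*)^T\eta=H_j\xi^j-\Pi H_j\xi^j$ and $\|\eta\|\le C\|\xi^j\|\le C\nu$. By Lemma 4, $\bar w+\eta\in Y_+$. From (3), (13) and $\|w-\bar w\|\le C\nu$ we get
$$\begin{aligned}\nabla_xL(u^j,\bar w+\eta)&=\Pi H_j\xi^j+O(\nu^\beta\|\xi^j\|),\\ h_{J^*}(u^j)&=A_*\xi^j+O(\nu\|\xi^j\|),\\ P_*A(u^j)Q_*=P_*(A(u^j)-A_*)Q_*&=R_j\xi^j+O(\nu^\beta\|\xi^j\|).\end{aligned}$$
Lemma 2 at $(u^j,\bar w+\eta)$ now yields $\|\xi^j\|\le C\|M_j\xi^j\|+C\nu^\beta\|\xi^j\|$. This proves (31) for small $\nu$.

Suppose that (29) is false. Then there is a sequence of points $z\to z^*$, with corresponding choices of generalized Hessians, along which $\|\xi^j\|/\nu^{1+\beta}\to\infty$ for every $j=1,\dots,T$. Passing to a subsequence, we may assume that $B$ is fixed, that $M_j\to\bar M_j$ for $j\ge0$, and that $\xi^j/\|\xi^j\|\to a^j$ for $j\ge1$. By (30) and (31),
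$$\bar M_ra^j=0\quad(0\le r<j\le T),\qquad\bar M_ja^j\ne0\quad(1\le j\le T).\tag{32}$$
If the data are twice continuously differentiable, then $\bar M_0=\bar M_1$, which already contradicts (32).

In the general case $T=n$. Applying $\bar M_1,\bar M_2,\dots$ in turn to a vanishing linear combination of $a^1,\dots,a^n$ shows that all its coefficients are zero. These vectors therefore form a basis of $\mathbb R^n$, and (32) gives $\bar M_0=0$.

It follows that $A_*=0$, and hence $\nabla f(x^*)=0$. Also, (31) with $j=0$ forces $x=x^*$ far enough along the sequence. For such points $\ell_0(x,w)=\Phi(x,w)=0$, so $(x,w)$ is the minimizer in (21) for $j=1$. Thus $\xi^1=0$, a contradiction. This proves (29) and statement (1).

We turn to statement (2). By Lemma 4 and (23), $\|\hat z-z\|\le C(\nu+\delta)$. Hence
$$\|\hat z-z\|\le Cd(z)^{1/(p+1)},\qquad\text{and}\qquad\|\hat z-z\|\le Cd(z)\ \text{ if there is no reset}.\tag{33}$$
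Decrease $\varepsilon_0$ so that (26) implies $d(\hat z)\le d(z)/2$. While the iterates remain within $\varepsilon_0$ of $z^*$, we have $d(z^s)\le2^{-s}d(z^0)$. By (33), the steps then have total length at most $Cd(z^0)^{1/(p+1)}$. If $z^0$ is close enough to $z^*$, induction shows that the iterates never leave this ball. They converge, and the limit $z^\infty$ lies in $Z^*$.

At each step
$$\{i\in I:\hat y_i\ne0\}\subseteq B\cap I\subseteq\{i\in I:y_i\ne0\}.$$
At a reset the second inclusion is strict, because $\delta>0$. There are thus at most $p$ resets. After the last one, (33) and (26) give
$$\|z^{s+1}-z^\infty\|\le C\sum_{r>s}d(z^r)\le Cd(z^{s+1})\le Cd(z^s)^{1+\beta}\le C\|z^s-z^\infty\|^{1+\beta}.\qquad\square$$

**Remark 1** Under the hypotheses of [10, Theorem 2] we may take $\beta=1$ and $T=1$. Then $Z^*=\{z^*\}$, and near $z^*$ we have $P=0$, $B=J^*$ and $\delta\le\nu$. The appended equations disappear and no reset occurs. One linear system gives $\|\hat z-z^*\|\le C\|z-z^*\|^2$.

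## 6 Sharpness of the isolation condition and of the number of trial points

By a *perturbation of order $2+\beta$* we mean adding to each $h_i$, $i=0,\dots,m$, a twice continuously differentiable function $\pi_i$ with
$$\pi_i(x^*)=0,\qquad\nabla\pi_i(x^*)=0,\qquad\nabla^2\pi_i(x)=O(\|x-x^*\|^\beta).$$
Such a perturbation preserves (A1), the set $Z^*$ and the maps $h_i''$.

**Theorem 2** *Let (A1) hold at a KKT pair $z^*$. The following statements are equivalent.*

(1) *Condition (A2) holds.*

(2) *For every perturbation of order $2+\beta$, the EPM with $T=n$, applied to the perturbed problem from any point close enough to $z^*$, gives $x^s\to x^*$.*

(3) *For every perturbation of order $2+\beta$, all KKT pairs of the perturbed problem close enough to $z^*$ have $x=x^*$.*

*Proof* A perturbation changes $\nabla_xL$ by $O(\varepsilon^{1+\beta})$ and $\phi$ by $O(\varepsilon^{2+\beta})$. It therefore preserves (A2), and (1) implies (2) by Theorem 1. Every KKT pair is a fixed point of the method, so (2) implies (3).

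Suppose that (1) fails. Take the sequence (9), thinned so that $\varepsilon_{s+1}\le\varepsilon_s/4$. Let $\chi$ be a smooth function that equals one near the origin and vanishes outside the ball of radius $1/2$. The functions $\chi_s(x)=\chi((x-x^s)/\varepsilon_s)$ have disjoint supports, contained in the shells $\varepsilon_s/2\le\|x-x^*\|\le3\varepsilon_s/2$. Put
$$\tilde f(x)=f(x)-\sum_s\chi_s(x)\,\nabla_xL(x^s,y^s)^T(x-x^s),\qquad\tilde h(x)=h(x)-\sum_s\chi_s(x)\,b^s.$$
By (9), the derivatives of order $j=0,1,2$ of the added terms are $O(\|x-x^*\|^{2+\beta-j})$. Hence this is a perturbation of order $2+\beta$.

At $x^s$ we have $\tilde h=h-b^s$, $\nabla\tilde h=\nabla h$ and $\nabla\tilde f=\nabla h^Ty^s$. By (9), each $(x^s,y^s)$ is a KKT pair of the perturbed problem. Since $x^s\ne x^*$, statement (3) fails. □

The implication from (2) to (1) holds for any method that leaves KKT pairs fixed. No such method converges locally to $x^*$ under a hypothesis that is invariant under these perturbations and weaker than (A2).

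We next consider the number of trial points. For $v\in\mathbb R^n$ let
$$F(v)=\min_{t\ge0}\Big\{\tfrac12t^2+\tfrac12\sum_{i=1}^n(|v_i|-t)_+^2\Big\},\tag{34}$$
where $a_+=\max\{a,0\}$. Let $\mathcal F$ be the family of unconstrained problems with $f(x)=F(U(x-x^*))$, where $U$ is orthogonal and $x^*\in\mathbb R^n$.

**Theorem 3** *Every problem in $\mathcal F$ is convex and satisfies (A1) and (A2) with $\beta=1$. Let a deterministic rule generate points $u^1,u^2,\dots$ from $u^0=0$, where $u^j$ depends only on the germs of $f$ at $u^0,\dots,u^{j-1}$. Then for every $\rho>0$ there is a problem in $\mathcal F$ such that*
$$\|u^0-x^*\|\le\rho,\qquad\|u^j-x^*\|\ge3^{-n}\rho\quad\text{for }j=0,\dots,n-1.$$

*Proof* The function $F$ is the Moreau envelope of $\frac12\|\cdot\|_\infty^2$. It is therefore convex with a Lipschitz gradient, and it is positively homogeneous of degree two. Euler's identity gives $\nabla^2F(v)v=\nabla F(v)$ wherever the Hessian exists. Taking limits and convex combinations, we get $Vv=\nabla F(v)$ for all $V\in\partial^2F(v)$. Thus the left side of (2) vanishes.

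Moreover, $F(v)\ge\|v\|_\infty^2/4$ and $v^T\nabla F(v)=2F(v)$. Hence $\|\nabla F(v)\|\ge\|v\|/(2n)$, and (A2) holds.

The minimizer in (34) is the solution of $t=\sum_i(|v_i|-t)_+$, so $t\ge\|v\|_\infty/2$. Consequently, replacing by zero any coordinates with $|v_i|\le\|v\|_\infty/2$ changes neither $t$ nor $F(v)$.

Put $\alpha_i=3^{-i}\rho$. We shall construct an orthonormal basis $\omega_1,\dots,\omega_n$ and take
$$x^*=-\sum_{i=1}^n\alpha_i\omega_i,\qquad f(x)=F(\omega_1^Tx+\alpha_1,\dots,\omega_n^Tx+\alpha_n).$$
Suppose that $\omega_1,\dots,\omega_j$ and $u^0,\dots,u^j$ are known, where $0\le j\le n-1$. Choose a unit vector $\omega_{j+1}$, orthogonal to the previous ones, such that
$$u^j\in\operatorname{span}\{\omega_1,\dots,\omega_{j+1}\},\qquad\omega_{j+1}^Tu^j\ge0.$$
However the basis is completed, at $x=u^j$ the argument of $F$ with index $j+1$ is at least $\alpha_{j+1}$. The later arguments equal $\alpha_i\le\alpha_{j+1}/3$, so they may be replaced by zero throughout a neighborhood of $u^j$. The germ of $f$ at $u^j$ is thus independent of the later choices. This determines $u^{j+1}$, and the construction continues.

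For the resulting problem, $\|x^*\|\le\rho$ and
$$\|u^j-x^*\|\ge\omega_{j+1}^T(u^j-x^*)\ge\alpha_{j+1}\ge3^{-n}\rho.\qquad\square$$

The method (20)–(22) commutes with rigid motions of $\mathbb R^n$. With $T=n$ it therefore satisfies (26) on all of $\mathcal F$, with $\beta=1$ and the same $C$ and $\varepsilon_0$. By Theorem 3, no deterministic rule that returns one of $n-1$ trial points has a superlinear one-step estimate that is uniform on $\mathcal F$.

## 7 Concluding remarks

The analysis in [10] compares the EPM direction with the Newton direction for a nonsingular Lagrange system. Under (A1) and (A2) that system may be singular or nondifferentiable, and two other facts take its place. First, the isolation condition becomes a Lipschitz error bound once the active constraints and the degenerate block of their Jacobian enter the merit function. Second, each inaccurate trial point supplies a linearization that controls a new primal direction, so one of the first $n$ trial points must be accurate.

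The results are local. They require a Lagrange multiplier, an isolated primal point and a known order $\beta$, and the constants are not explicit. The lower bound concerns a single step and does not exclude savings from information carried between steps. Global convergence, nonisolated primal solutions and the numerical behavior of the thresholds remain to be studied.

## References

1. Anitescu, M.: A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. SIAM J. Optim. **12**, 949–978 (2002)
2. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
3. Brezhneva, O.A., Tret'yakov, A.A.: The p-factor-Lagrange methods for degenerate nonlinear programming. Numer. Funct. Anal. Optim. **28**, 1051–1086 (2007)
4. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. Math. Oper. Res. **49** (2024)
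5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1998)
7. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. **125**, 47–73 (2010)
8. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. **63**, 425–459 (2016)
9. Fischer, A., Izmailov, A.F., Scheck, W.: Adjusting dual iterates in the presence of critical Lagrange multipliers. SIAM J. Optim. **30**, 1555–1581 (2020)
10. Griva, I., Polyak, R.A.: 1.5-Q-superlinear convergence of an exterior-point method for constrained optimization. J. Glob. Optim. **40**, 679–695 (2008)
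11. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
12. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741 (2026)
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
14. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. Math. Program. **142**, 591–604 (2013)
15. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: The Josephy–Newton method for semismooth generalized equations and semismooth SQP for optimization. Set-Valued Var. Anal. **21**, 17–45 (2013)
16. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. Comput. Optim. Appl. **60**, 111–140 (2015)
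17. Izmailov, A.F., Solodov, M.V.: Newton-type methods for optimization problems without constraint qualifications. SIAM J. Optim. **15**, 210–228 (2004)
18. Kuo, T.-C.: Characterizations of v-sufficiency of jets. Topology **11**, 115–131 (1972)
19. Leykin, A., Verschelde, J., Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. **359**, 111–122 (2006)
20. Polyak, R.A.: Primal–dual exterior point method for convex optimization. Optim. Methods Softw. **23**, 141–160 (2008)
21. Polyak, R.A.: On the local quadratic convergence of the primal–dual augmented Lagrangian method. Optim. Methods Softw. **24**, 369–379 (2009)
22. Qi, L.: Superlinearly convergent approximate Newton methods for LC¹ optimization problems. Math. Program. **64**, 277–294 (1994)
23. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
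24. Wright, S.J.: An algorithm for degenerate nonlinear programming with rapid local convergence. SIAM J. Optim. **15**, 673–696 (2005)
25. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
26. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. **15**, 239–249 (2001)
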